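# Cloud-mediated Synchronization of Linear Agents over an Unknown Directed Graph: Periodic Access Is Nearly Optimal under a Short Deadline

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how many cloud accesses a self-triggering rule can save. We consider $N$ identical controllable linear agents with a non-Hurwitz system matrix. They communicate through a cloud repository with a unit delay, over an unknown directed graph in which every root agent reaches every agent within $D$ edges. Protocols must apply no input when all initial states coincide. Periodic access then achieves synchronization with $D$ accesses per agent. We prove that this is nearly optimal in the worst case. For every $\varepsilon\in(0,1)$ there is a constant $C$ such that, if $C\log T\le D<T\le N^{1/C}$, merely halving the disagreement by time $T$ requires $C^{-1}(D/\log T)^{1-\varepsilon}$ accesses from some agent. The bound holds for nonlinear and randomized protocols with records of unlimited size, and even on strongly connected graphs. On undirected graphs, in contrast, a randomized protocol needs only $O(\log N\log D)$ accesses and time $O(D\log N)$.

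## 1 Introduction

Communication is a main energy cost in a multi-agent system, and *event-triggered* and *self-triggered* controllers are designed to reduce it [1]. In *cloud-mediated* control, the agents do not even listen to each other. An agent connects to a repository, reads what its neighbors left there, and disconnects until a time of its own choice. Such schemes were developed for single integrators [2, 3, 4] and double integrators [5]. Namba and Takaba [6] treated general linear agents over a directed graph with a spanning tree, and proved bounded synchronization without Zeno behavior.

These works analyze particular access rules. They leave open how few accesses the best rule would need. If the graph is known, two accesses per agent suffice: one gathers the data along a tree, and one distributes them (cf. [7]). The substantial case is therefore that of an unknown graph. The natural benchmark there is periodic access, which moves information one edge per access.

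The closest results come from the *sleeping model* of distributed computing. On undirected graphs, broadcast can be done with $O(\log N)$ awake rounds per node, and this is optimal [8, 9]. Dani and Hayes [10] and Ghaffari and Trygub [11] achieve polylogarithmically many awake rounds together with a running time within a polylogarithmic factor of the diameter. The latter authors point out that it is unclear how to obtain similar results on directed graphs. For messages of unlimited size, the best published lower bound known to us is the logarithmic one of [8]. The recent polynomial bounds of [12] concern other tasks and rely on limited bandwidth.

In this paper, we show that these savings are impossible on directed graphs. Suppose that the cloud has a unit delay, that the system matrix is not Hurwitz, and that the protocol leaves initially synchronized agents alone. Let $D$ bound the distance from each root agent to each agent, and let $T$ be the deadline. We prove the following worst-case statements.

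- If $C\log T\le D<T\le N^{1/C}$, with $C=C(\varepsilon)$, every protocol needs $C^{-1}(D/\log T)^{1-\varepsilon}$ accesses. For controllable agents, $D$ periodic accesses suffice.
- If $N^\gamma\le D\le N^{1-\gamma}$ and $N$ is large, every protocol with deadline at most $DN^{c}$ needs $N^{c}$ accesses, for some $c=c(\gamma)>0$.

Below these budgets, the difference between the states of two particular agents evolves exactly as if there were no controller. For unstable agents it can thus grow exponentially until the deadline.

The main new tool is a random increasing sequence that no sparse access schedule is likely to follow (Lemma 3). Random sequences with gaps at many scales were used by Assadi, Farach-Colton and Kuszmaul [13] for monotone hashing, and choosing a random scale at which a potential barely changes is a familiar regularity argument. Our potential handles many access times per agent while keeping the range of the sequence polynomial. We turn the sequences into unique paths by the convexity argument of Behrend [14] and Hesse [15].

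**Notational Conventions:** We write $[m]=\{1,\dots,m\}$ and $\log=\log_2$. The norm is Euclidean, and $\mathrm{dist}(v,w)$ is the length of a shortest path from $v$ to $w$.

## 2 Problem Formulation

### 2.1 Agent Model

The agents obey

$$\dot x_i(t)=Ax_i(t)+Bu_i(t),\qquad x_i(t)\in\mathbb R^n,\quad i\in[N].$$

Their disagreement is $\delta(t)=\max_{i,j}\|x_i(t)-x_j(t)\|$.

### 2.2 Communication Model

#### 2.2.1 Cloud Repository

Each agent owns one record of unlimited size. It uploads an initial record at time $0$, which is not counted as an access. An *access* at time $t>0$ consists of three operations.

1. From each in-neighbor, the agent reads the latest record uploaded at or before $t-1$. It reads nothing if $t<1$.
2. It uploads a new record.
3. It chooses its next access time, possibly $\infty$.

The first access time is chosen at time $0$. Access times are arbitrary real numbers, and the delay of the cloud is our unit of time. The model of [6] has no delay. Remark 2 shows that our lower bound also holds without delay if the clock is digital.

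#### 2.2.2 Accessibility Graph

An edge $(j,i)$, also written $j\to i$, means that $i$ can read the record of $j$. The graph is time-invariant. A *root agent* is one from which every agent can be reached. We denote by $\mathbb G(N,D)$ the set of directed graphs on $[N]$ that have a root agent and satisfy $\mathrm{dist}(r,i)\le D$ for every root agent $r$ and every $i$. For a strongly connected graph, this says that the diameter is at most $D$.

### 2.3 Problem Description

The *initial data* of an agent are its index, its lists of in- and out-neighbors, its initial state, and a random seed shared by all agents. Its *history* consists of these data, its access times so far, and what it has read.

A *protocol* is a collection of measurable rules that determine each agent's records, access times and input from its history and an exact common clock. The rules may depend on $A,B,N,D$ and the deadline. An agent can compute its own state from its history, so continuous local feedback is allowed.

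On the class of graphs for which it is intended, a protocol must be free of Zeno behavior and *noninvasive*: if all initial states are equal, all inputs vanish. Relative state feedback laws such as that of [6] are noninvasive. The requirement rules out the trivial solution of steering every agent to the origin.

In one proof, we also run a protocol outside its intended class. There we extend its rules arbitrarily, and regard an agent whose access times accumulate as silent, with a blank record, from then on.

**Problem 1.** For positive integers $N,D,T$, find the least $k=K(N,D,T)$ for which some protocol has the following property. For every graph in $\mathbb G(N,D)$ and every initial state, with probability at least $2/3$, no agent makes more than $k$ accesses in $(0,T]$ and

$$\delta(T)\le\tfrac12\,\delta(0).$$

## 3 Lower Bound on the Number of Accesses

We first describe how information propagates. We then construct paths that sparse schedules cannot follow, and assemble them into a graph of small diameter.

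### 3.1 Propagation of Information

Fix a run without Zeno behavior and a set $S$ of agents. A *causal path from $S$* is a walk $v_0\to\dots\to v_m$ with $v_0\in S$, together with times $t_0=0,t_1,\dots,t_m$, such that, for $a\ge1$, $t_a$ is an access time of $v_a$ and $t_a\ge t_{a-1}+1$.

Let $\iota_S(v)$ be the earliest final time of a causal path from $S$ to $v$, or $\infty$ if there is none. Thus $\iota_S=0$ on $S$. If $v\notin S$ and $\iota_S(v)<\infty$, then

$$\iota_S(w)\le\iota_S(v)-1\quad\text{for some in-neighbor $w$ of $v$.}\tag{1}$$

**Lemma 1.** *Consider a second run of the same protocol, possibly with another graph and initial state, in which every agent outside $S$ has the same initial data as in the first run. Then every $v\notin S$ has the same history in both runs at all times $t<\iota_S(v)$. If $\iota_S(v)$ is the $m$-th access time of $v$ in the first run, the same is true in the second run.*

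*Proof.* We show by induction on the integer $h\ge1$ that the histories agree for $t<\min\{h,\iota_S(v)\}$. For $h=1$, nothing has been read.

For the step from $h$ to $h+1$, go through the accesses of $v$ before $\min\{h+1,\iota_S(v)\}$ in order. Each access time $t$ is determined by the preceding history, so it is the same in both runs. If $t<1$, nothing is read. If $t\ge1$, every in-neighbor $w$ satisfies $\iota_S(w)>t-1$, since otherwise $\iota_S(v)\le t$. Hence $w\notin S$, and its histories agree at time $t-1<h$. So $v$ reads the same records in both runs.

The last assertion holds because the access time $\iota_S(v)$ is determined by the preceding history. ∎

### 3.2 A Random Sequence That Is Hard to Follow

A *table* assigns a subset of $[H]$ to each point of a given set. A finite set of integers $z_1<\dots<z_L$ is *passable* if there are $t_1<\dots<t_L$ such that each $t_a$ belongs to the subset assigned to $z_a$. It is *passable within* an interval $W$ if the $t_a$ can be chosen in $W$.

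We need a quantitative form of concavity.

**Lemma 2.** *Let $0<q\le1/2$ and $p=1-q$. If $y_1,\dots,y_b\ge0$ have mean $\bar y$, then*

$$\max_i y_i^p\le 2\bar y^{\,p}+\frac{6b}{q}\Bigl(\bar y^{\,p}-\frac1b\sum_i y_i^p\Bigr).$$

*Proof.* The case $\bar y=0$ is trivial, so by homogeneity let $\bar y=1$. The function $G(y)=1+p(y-1)-y^p$ is convex and nonnegative, and $G(1)=0$. The bracket equals $b^{-1}\sum_iG(y_i)$.

Let $y=\max_i y_i$. The claim is clear if $y\le2$. The number $G(2)=2-q-2^{1-q}$ is concave in $q$, vanishes at $q=0$, and exceeds $1/12$ at $q=1/2$. Hence $G(2)\ge q/6$. For $y>2$, convexity gives $G(y)\ge(y-1)q/6$, and so

$$y^p\le y\le1+\frac6q\sum_iG(y_i).\qquad∎$$

**Lemma 3.** *Let $b\ge2$ and $j\ge0$ be integers, let $0<q\le1/2$, and put $J=\lceil6b/q\rceil$. There is a random set $X\subseteq[b^{Jj}]$ of size $b^j$ such that, for every table assigning at most $k$ elements of $[H]$ to each point,*

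$$\Pr(X\text{ is passable})\le kH^q\,(9/b)^j.$$

*Proof.* **Construction.** A *block* of height $h$ is a set of $b^h$ consecutive integers. If $h\ge1$, it splits into $b$ *children* of height $h-1$. We define a random *pattern of order $j$* in a block $I$ of height $Jj$. For $j=0$, it is the single point of $I$. For $j\ge1$, it is generated as follows.

1. Choose $\ell\in\{0,\dots,J-1\}$ uniformly.
2. Choose a block $I'$ uniformly among the descendants of $I$ of generation $\ell$. Let $I_1,\dots,I_b$ be its children, from left to right.
3. Independently for each $i$, choose a uniform descendant of $I_i$ of height $J(j-1)$, possibly $I_i$ itself, and a pattern $X_i$ of order $j-1$ in it.

The pattern is $X=X_1\cup\dots\cup X_b$.

**Potential.** Fix a table. Let $\mu_I(t)$ be the fraction of points of $I$ whose subset contains $t$. With $p=1-q$, put

$$\Psi(I,W)=\sum_{t\in W}\mu_I(t)^p .$$

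By concavity, the average of $\Psi(\cdot,W)$ over the descendants of a block in any one generation is at most its value on that block. We prove by induction on $j$ that, for every interval $W\subseteq[H]$,

$$\Pr(X\text{ is passable within }W)\le(9/b)^j\,\Psi(I,W).\tag{2}$$

For $j=0$, the right side counts the times in $W$ assigned to the point, so (2) holds.

Let $j\ge1$, $W\neq\emptyset$ and $\kappa=(9/b)^{j-1}$. Condition on $\ell$ and $I'$. The induction hypothesis and concavity give, for every interval $W'$,

$$\Pr(X_i\text{ is passable within }W')\le\kappa\,\Psi(I_i,W').\tag{3}$$

**Passing the parts in order.** Put $\sigma_0=\min W-1$. Let $\sigma_i$ be the least $t\in W$ such that $X_i$ is passable within $(\sigma_{i-1},t]$, with $\sigma_i=\infty$ if there is none. Then $X$ is passable within $W$ if and only if $\sigma_b<\infty$. Define

$$U_i=\kappa\,\Psi\bigl(I_i,(\sigma_{i-1},\sigma_i]\bigr)$$

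if $\sigma_i<\infty$, and $U_i=\infty$ otherwise.

Condition also on $X_1,\dots,X_{i-1}$. This fixes $\sigma_{i-1}$ and does not change the law of $X_i$. We claim that the conditional probability of $U_i\le u$ is at most $u$ for every $u\ge0$. This is trivial if $\sigma_{i-1}=\infty$. Otherwise, take the largest integer $t\in[\sigma_{i-1},\max W]$ with $\kappa\Psi(I_i,(\sigma_{i-1},t])\le u$. The event $U_i\le u$ implies $\sigma_i\le t$, and (3) proves the claim.

It follows that, for $s>0$,

$$\mathbb E\bigl[e^{-sU_i}\mid X_1,\dots,X_{i-1}\bigr]\le\int_0^\infty se^{-su}\,u\,du=\frac1s.\tag{4}$$

If $\sigma_b<\infty$, the intervals $(\sigma_{i-1},\sigma_i]$ are disjoint subsets of $W$. Since $\mu_{I'}$ is the mean of the $\mu_{I_i}$, Lemma 2 gives

$$\sum_iU_i\le\kappa\sum_{t\in W}\max_i\mu_{I_i}(t)^p\le w,$$

where

$$w=\kappa\Bigl[2\Psi(I',W)+J\Bigl(\Psi(I',W)-\frac1b\sum_i\Psi(I_i,W)\Bigr)\Bigr].$$

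The number $w$ depends only on $I'$. By (4) and Markov's inequality, $\Pr(\sigma_b<\infty\mid\ell,I')\le e^{sw}s^{-b}$. Take $s=b/w$, or let $s\to\infty$ if $w=0$. We obtain

$$\Pr(\sigma_b<\infty\mid\ell,I')\le\min\{1,(ew/b)^b\}\le ew/b.\tag{5}$$

**Averaging over the scale.** Let $F_\ell$ be the average of $\Psi(\cdot,W)$ over the descendants of $I$ of generation $\ell$. Then $F_0\ge F_1\ge\dots\ge F_J\ge0$, and

$$\mathbb E\,w=\frac\kappa J\sum_{\ell=0}^{J-1}\bigl[2F_\ell+J(F_\ell-F_{\ell+1})\bigr]\le3\kappa F_0 .$$

Since $3e<9$, averaging (5) proves (2).

Finally, $\sum_t\mu_I(t)\le k$, so Hölder's inequality gives $\Psi(I,[H])\le H^qk^p\le H^qk$. ∎

### 3.3 Graph Design

From now on, fix $\varepsilon\in(0,1)$ and put

$$b=\lceil9^{2/\varepsilon}\rceil,\qquad C=44+72b/\varepsilon.\tag{6}$$

Let $\lambda\ge1$ and $H\ge2$ be integers. The main case is $\lambda=1$; larger values serve to treat large diameters.

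A *$k$-schedule* assigns to each vertex of a graph at most $k$ times in $(0,\lambda H]$. A path is *open* if one scheduled time can be chosen for each interior vertex so that the chosen times increase by at least $1$ at each step.

**Lemma 4.** *Let $L=b^j\le H$ with $j\ge1$, and let $k\le L^{1-\varepsilon}/4$ be a nonnegative integer. There is an acyclic graph $\Gamma$ with at most $\lambda H^{C-6}$ vertices, and a nonempty family of paths in it, called routes, with the following properties.*

*(i) Each route has $(L+1)\lambda$ edges and is the only path from its first vertex to its last.*

*(ii) Under every $k$-schedule, at most half of the routes are open.*

*Proof.* Apply Lemma 3 with $q=\varepsilon\log L/(2\log H)$. Then $H^q=L^{\varepsilon/2}$ and $9^j\le L^{\varepsilon/2}$. Under any table with at most $k$ entries per point, $X$ is therefore passable with probability at most $kL^{\varepsilon-1}\le1/4$. It lies in $[\nu]$, where

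$$\nu=L^J\le L^{1+6b/q}\le H^{1+12b/\varepsilon}.$$

Put $M=32(\nu+2)H$, $Y=(\nu+1)M$ and $Z=(\nu+1)M^2$. The grid

$$\{0,\dots,\nu+1\}\times[2Y]\times[2Z]$$

has $P=4(\nu+2)YZ$ points. For each $(m,y,y')\in[M]\times[Y]\times[Z]$, it contains the *line of direction $m$*

$$\{(z,\;y+mz,\;y'+m^2z):0\le z\le\nu+1\}.$$

There are $MYZ=8HP$ lines, and distinct lines of the same direction are disjoint.

For each line, draw an independent copy of $X$. Join the points of the line with $z\in\{0\}\cup X\cup\{\nu+1\}$, in increasing order of $z$, by directed edges. These paths are the routes. Finally, subdivide every edge into $\lambda$ edges. The resulting graph is acyclic. Since $P\le2^{23}\nu^6H^3$, its number of vertices is at most

$$16\lambda LHP\le2^{27}\lambda\nu^6H^5\le\lambda H^{C-6}.$$

For (i), we may ignore the subdivision. Consider any path between the endpoints of a route of direction $m$. Its steps have the form $d_a(1,m_a,m_a^2)$ with $d_a>0$, and their sum is $(\nu+1)(1,m,m^2)$. Hence

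$$\sum_ad_a(m_a-m)^2=0 .$$

Every step thus has direction $m$. The path stays on the line of the route and coincides with the route.

For (ii), fix a table on the grid with at most $k$ entries per point. It induces a table on each line. The $8HP$ sets drawn above are independent, and each is passable with probability at most $1/4$. By Hoeffding's inequality, more than half are passable with probability at most $e^{-HP}$. There are at most $2^{HP}$ tables. We can therefore fix the sets so that at most half are passable under every such table.

Given a $k$-schedule, replace each time $t$ of each grid point by $\lceil t/\lambda\rceil\in[H]$. On an open route, the times of consecutive interior grid points differ by at least $\lambda$, so its set is passable under this table. This proves (ii). ∎

The graph $\Gamma$ need not have a root agent or a small diameter. We must supply both without giving information a fast way around the routes.

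Let $d$ and $N$ be integers with

$$C\log H\le d\le H,\qquad N\ge\lambda H^C,\tag{7}$$

and put

$$k=\Bigl\lfloor C^{-1}(d/\log H)^{1-\varepsilon}\Bigr\rfloor,\qquad g=\lceil\log(2H^2)\rceil\le4\log H.\tag{8}$$

Let $L$ be the largest power of $b$ with $2gL\le d$. Since $C\ge32b$, we have $b\le L\le H$ and $L>d/(8b\log H)$. Hence $k\le L^{1-\varepsilon}/4$, and Lemma 4 provides a graph $\Gamma$.

Start with an agent $r$. A *wing* consists of an agent $h_0$, with the edge $r\to h_0$, followed by $H$ *barriers*. Barrier $c\in[H]$ is built as follows.

1. Take $g$ copies $\Gamma_{c,1},\dots,\Gamma_{c,g}$ of $\Gamma$. Add an edge from $h_{c-1}$ to every vertex of every copy.
2. Take a directed path with $\lambda$ new vertices. Call its first vertex $o_c$ and its last vertex $h_c$.
3. In each $\Gamma_{c,a}$, choose a route uniformly and independently. Call its first vertex $s_{c,a}$ and its last vertex $f_{c,a}$. Add the *hidden edges*

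$$r\to s_{c,1},\qquad f_{c,a}\to s_{c,a+1}\quad(a<g),\qquad f_{c,g}\to o_c .$$

Attach two independent wings to $r$. This uses at most $3+2H\lambda(gH^{C-6}+1)\le\lambda H^C$ agents. Give each remaining agent an edge from $r$. This is the *acyclic version* of our graph, and its only root agent is $r$. The *strongly connected version* has, in addition, an edge from every other agent to $r$. The numbering of the agents is fixed before the routes are chosen.

Along the chosen routes, $\mathrm{dist}(r,h_c)\le g(L+1)\lambda+g+\lambda$. One more edge reaches any vertex in the copies of the next barrier. Allowing also for an initial edge into $r$, all relevant distances are at most

$$g\lambda(L+5)\le2gL\lambda\le\lambda d .$$

Both versions therefore belong to $\mathbb G(N,\lambda d)$.

### 3.4 Analysis of the Disagreement

Fix one of the two versions, a protocol and an initial state. Write $\iota=\iota_{\{r\}}$ for the arrival times in the actual run.

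For each barrier, define a *reference run* by deleting the $g+1$ hidden edges of that barrier and keeping everything else, including the seed. Assign to each agent those of its first $k$ access times in the reference run that lie in $(0,\lambda H]$. We say that the barrier *fails* if all its $g$ chosen routes are open under this $k$-schedule.

The reference run does not depend on which routes were chosen in that barrier. By Lemma 4(ii), the barrier fails with probability at most $2^{-g}$. Consequently,

$$\Pr(\text{some barrier fails})\le2H\cdot2^{-g}\le1/H.\tag{9}$$

**Lemma 5.** *Suppose that no barrier fails. Let $t\le\lambda H$, and suppose that no agent makes more than $k$ accesses in $(0,t]$ in the actual run. Then $\iota(h_H)>t$ in both wings.*

*Proof.* We claim that every barrier satisfies

$$\iota(o_c)\le t\ \Longrightarrow\ \iota(o_c)\ge\iota(h_{c-1})+1.\tag{10}$$

Suppose instead that $\iota(o_c)\le t$ and $\iota(o_c)<\iota(h_{c-1})+1$. Take a causal path from $r$ that reaches $o_c$ at time $\iota(o_c)$. It avoids $h_{c-1}$. The only edge into $o_c$ comes from $f_{c,g}$. Apart from the edges from $h_{c-1}$, the only edge entering $\Gamma_{c,a}$ is the hidden edge into $s_{c,a}$. Tracing the path backward and using Lemma 4(i), we see that it traverses all $g$ chosen routes.

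Let $S$ be the set of endpoints of the hidden edges of this barrier. It contains $r$, and the agents outside $S$ have the same initial data in the actual and reference runs. Every walk from $S$ to $h_{c-1}$ visits $r$, so $\iota_S(h_{c-1})=\iota(h_{c-1})$.

Fix $a$, and let $v$ be the last interior vertex of the chosen route of $\Gamma_{c,a}$. Then

$$\iota_S(v)\le\iota(v)\le\iota(o_c)-1<\iota_S(h_{c-1}).\tag{11}$$

Apply (1) repeatedly, starting at $v$. This gives a path from $S$ to $v$ that meets $S$ only in its first vertex, and along which $\iota_S$ increases by at least $1$ per edge. By (11), it avoids $h_{c-1}$. It therefore lies in $\Gamma_{c,a}$ and starts at $s_{c,a}$ or $f_{c,a}$. The second case is impossible because $\Gamma$ is acyclic. By Lemma 4(i), the path is the chosen route without its last edge.

For each interior vertex $w$ of the route, $\iota_S(w)\le t$ is one of the first $k$ access times of $w$ in the actual run. By Lemma 1, it is also one of the first $k$ in the reference run. So the route is open under the reference schedule. This holds for every $a$, and the barrier fails. The contradiction proves (10).

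The path from $o_c$ to $h_c$ can be entered only at $o_c$, so $\iota(h_c)\ge\iota(o_c)+\lambda-1$. By (10), $\iota(h_c)\le t$ implies $\iota(h_c)\ge\iota(h_{c-1})+\lambda$. If $\iota(h_H)\le t$, applying this for $c=H,\dots,1$ gives

$$\iota(h_H)\ge\iota(h_0)+\lambda H>t,$$

which is impossible. ∎

We can now state the main result. It holds for every pair $(A,B)$.

**Theorem 1.** *Let $\varepsilon\in(0,1)$, and let $C$ be given by (6). Let the integers $\lambda\ge1$, $H\ge2$, $d$ and $N$ satisfy (7), and let $k$ be given by (8). Consider any noninvasive protocol for the strongly connected graphs in $\mathbb G(N,\lambda d)$, and any $\xi\in\mathbb R^n$.*

*There are a graph in this class, initial states $x_i(0)\in\{0,\xi\}$, and two agents $v,w$ such that the following holds with probability at least $1-1/H$. At every time $t\le\lambda H$ up to which no agent has made more than $k$ accesses,*

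$$x_w(t)-x_v(t)=e^{At}\xi .$$

*The same statement holds for the class of acyclic graphs in $\mathbb G(N,\lambda d)$.*

*Proof.* Use the corresponding version of the graph of Section 3.3. Give the initial state $\xi$ to the second wing and $0$ to all other agents. Let $v$ and $w$ be the agents $h_H$ of the first and second wings. By (9), we can fix the hidden edges so that no barrier fails with probability at least $1-1/H$ over the seed.

Take such a seed and a time $t$ as in the statement. Lemma 5 gives $\iota(v)>t$ and $\iota(w)>t$.

Let $S$ be the complement of the first wing. Every edge entering the wing starts at $r$, so $\iota_S(v)=\iota(v)$. By Lemma 1, the history of $v$ on $[0,t]$ is the same as when all agents start at $0$ on the same graph. The protocol is noninvasive, so $u_v=0$ on $[0,t]$ and $x_v(t)=0$.

Comparing in the same way with the run in which all agents start at $\xi$, we get $u_w=0$ on $[0,t]$. Hence $x_w(t)=e^{At}\xi$. ∎

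**Remark 1 (Spectral information does not help).** The family of hard graphs does not depend on the protocol, so the agents may know everything except the hidden edges. In the acyclic version, the Laplacian eigenvalues are the in-degrees. Every route starts at a vertex of in-degree zero in $\Gamma$, so all graphs of the family have the same spectrum. They also have the same normalized left null vector, namely the indicator of $r$.

**Remark 2 (Digital clocks).** Suppose that there is no delay, that access times are integers, and that simultaneous accesses are served in increasing order of index. Our graph without $r$ has a topological order that does not depend on the hidden edges. Number the agents so that all its edges go from a larger index to a smaller one, and give $r$ the index $N$. Every agent other than $r$ then reads only records from earlier clock ticks. Since $r$ belongs to every set $S$ used above, Theorem 1 holds with the same proof.

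**Remark 3 (Broadcast).** Lemmas 1 and 5 show that no information from $r$ reaches $h_H$. An awake round of the sleeping model can be simulated by two accesses in two time units. Up to factors of two, our bound therefore applies to broadcast in directed networks with unlimited messages. In particular, the combination of nearly diameter time and polylogarithmic energy in [10, 11] cannot be extended to directed graphs.

## 4 Comparison with Upper Bounds

### 4.1 Algorithm

Let $(A,B)$ be controllable. In both algorithms below, an agent uploads all the initial data it has collected, and applies no input while collecting. At a fixed time $T_0$, it computes a convex combination $\alpha_0$ of the initial states it knows. It then applies

$$u_i(t)=-B^{\mathsf T}e^{A^{\mathsf T}(T_0+1-t)}\,Q^{-1}e^{A(T_0+1)}\bigl(x_i(0)-\alpha_0\bigr)\tag{12}$$

on $[T_0,T_0+1]$ and zero afterward, where $Q=\int_0^1e^{As}BB^{\mathsf T}e^{A^{\mathsf T}s}ds$. This gives $x_i(t)=e^{At}\alpha_0$ for $t\ge T_0+1$. The protocol is noninvasive, and it synchronizes the agents exactly if they compute the same $\alpha_0$.

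We also prescribe an integer $\tau\ge1$ as the minimum interval between accesses of an agent.

**Algorithm 1 (Periodic access).**

1. Access the cloud at times $\tau,2\tau,\dots,D\tau$.
2. Among the agents whose data are known, find the smallest nonempty set that contains all in-neighbors of its members.
3. Apply (12) with $\alpha_0=\sum_j\phi_jx_j(0)$, where $\phi$ is the left null vector of the Laplacian of this set, normalized to have sum $1$.

The second algorithm is for undirected graphs. It adapts the clustering of Miller, Peng and Xu [16] and its use at many scales in [10]. We include it to make the comparison self-contained.

**Algorithm 2 (Undirected graphs).** Put $\ell=\lceil8\log N\rceil$. For each sweep below, every agent $w$ has an independent number $\gamma_w$, drawn in advance, with $\Pr(\gamma_w=m)=2^{-m-1}$ for $m\ge0$.

1. Access the cloud at times $\tau,\dots,\ell\tau$.
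2. For $\rho=1,2,4,\dots$, as long as $\ell\rho<D$, perform a stage of $64\ell$ sweeps, each of duration $2\ell\rho+2\tau$. In a sweep, agent $v$ does the following.
   - Among the agents $w$ known to be within distance $\ell\rho$, it takes as its *center* the one maximizing $\rho\gamma_w-\mathrm{dist}(w,v)$. Ties go to the smallest index. Let $a$ be its distance from the center.
   - It accesses the cloud at the offsets $\ell\rho-a+\tau$ and $\ell\rho+a+2\tau$ from the start of the sweep.
3. Apply (12) with $\alpha_0$ equal to the mean of the known initial states.

**Theorem 2.** *Let $(A,B)$ be controllable and $2\le D<N$.*

*(i) On every graph in $\mathbb G(N,D)$, Algorithm 1 achieves exact synchronization by time $\tau D+1$, with $D$ accesses per agent.*

*(ii) On every undirected graph in $\mathbb G(N,D)$, Algorithm 2 achieves exact synchronization with probability at least $1-1/N$. It takes time $O(D\log N+\tau\log N\log D)$ and $O(\log N\log D)$ accesses per agent.*

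*Proof.* (i) After $D$ accesses, every agent has the data of all root agents. The set of root agents contains all in-neighbors of its members, and it is contained in every nonempty set with this property. All agents therefore compute the same $\alpha_0$.

(ii) The bounds on time and accesses follow by summing over the stages. If $\ell\ge D$, step 1 already collects all data. Otherwise $\ell<N$, which implies $N>32$. The probability that some $\gamma_w$ in some sweep exceeds $\ell$ is then at most $64\ell N^2\,2^{-\ell-1}\le N^{-4}$.

Define the *ideal center* of $v$ by maximizing the same score over all agents. If all $\gamma_w\le\ell$, it lies within distance $\ell\rho$ of $v$. An agent holding the data of this ball thus computes its ideal center and its distance from it.

Every vertex on a shortest path from $v$ to its ideal center has the same ideal center. When the agents use ideal centers, the first accesses of a sweep therefore bring all data held in a cluster to its center. The second accesses bring them to all members.

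Fix $v$ and a sweep. Increasing by $3$ the number $\gamma_w$ of the ideal center of $v$ is an injective map on outcomes that multiplies probabilities by $1/8$. In its image, the best score at $v$ leads by at least $3\rho$. Hence, with probability at least $1/8$, all agents within distance $\rho$ of $v$ have the same ideal center as $v$.

For each ordered pair at distance at most $2\ell\rho$, fix a shortest path. Move a marker along it by $\rho$ edges, or to the end, whenever this event occurs at the marker's position. The sweeps are independent. The marker fails to arrive during the stage with probability at most

$$\Pr\bigl(\mathrm{Bin}(64\ell,1/8)<2\ell\bigr)\le e^{-2\ell}\le N^{-16}.$$

There are at most $N^3$ combinations of a pair and a stage. So, with probability at least $1-1/N$, all markers arrive and all $\gamma_w\le\ell$. On this event, by induction, each stage increases the radius within which all data are known from $\ell\rho$ to $2\ell\rho$. At the end, every agent knows all initial states. ∎

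### 4.2 The Number of Accesses

**Theorem 3.** *Let $(A,B)$ be controllable, and suppose that $A$ is not Hurwitz.*

*(i) Let $\varepsilon\in(0,1)$, and let $C$ be given by (6). If $C\log T\le D<T\le N^{1/C}$, then*

$$\frac1C\Bigl(\frac D{\log T}\Bigr)^{1-\varepsilon}\le K(N,D,T)\le D .$$

*(ii) For every $\gamma\in(0,1/2)$ there is $c>0$ such that, for all sufficiently large $N$,*

$$N^\gamma\le D\le N^{1-\gamma},\quad D<T\le DN^c\quad\Longrightarrow\quad K(N,D,T)\ge N^c .$$

*Both lower bounds remain true if the graph is known to be strongly connected, or known to be acyclic.*

*Proof.* Since $A$ is not Hurwitz, there is a unit vector $\xi$ with $\|e^{AT}\xi\|\ge1$. Suppose that Theorem 1 applies with $\lambda d\le D$ and $\lambda H\ge T$. Then $\delta(0)=1$. With probability at least $1/2$, either some agent makes more than $k$ accesses in $(0,T]$, or $\delta(T)\ge1$. Hence $K(N,D,T)\ge k+1$.

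For (i), take $\lambda=1$, $d=D$ and $H=T$. The upper bound is Theorem 2(i) with $\tau=1$.

For (ii), take $\varepsilon=1/2$, $a=\gamma/C$, and

$$H=\lfloor N^a\rfloor,\qquad d=\lfloor N^{a/2}\rfloor,\qquad\lambda=\lfloor D/d\rfloor .$$

For large $N$, condition (7) holds, $\lambda H\ge DN^{a/2}/4\ge DN^{a/5}$, and $k\ge N^{a/5}$. Take $c=a/5$. ∎

**Remark 4 (Directed and undirected graphs).** Let $D=\lfloor N^{1/(2C)}\rfloor$ and $T=D^2$, with $N$ large. Undirected graphs of diameter at most $D$ can be synchronized by time $T$ with $O(\log^2N)$ accesses. Strongly connected graphs of diameter at most $D$ require $N^{\Omega(1)}$ accesses in the worst case.

**Remark 5 (The cost of a long access interval).** Suppose that a protocol keeps the accesses of each agent at least $\tau$ apart, where $D\ge C\log(\tau D)$ and $N\ge(\tau D)^C$. Apply Theorem 1 with $\lambda=1$, $d=D$ and $H=\tau D$. On some directed graph, with probability at least $1-1/(\tau D)$, two agents with different initial states apply no input until time

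$$\tau\Bigl\lfloor C^{-1}\bigl(D/\log(\tau D)\bigr)^{1-\varepsilon}\Bigr\rfloor .$$

In this range, the worst-case settling time is thus close to the product $\tau D$ on directed graphs. By Theorem 2(ii), it is at most the sum $\tau+D$, up to logarithmic factors, on undirected graphs.

## 5 Concluding Remarks

We have shown that, on large unknown directed graphs with a cloud delay or a digital clock, no noninvasive self-triggered protocol substantially improves on periodic access when the deadline is a small power of $N$. The obstruction lies in the timing of the accesses, so larger records, better predictors and randomization do not remove it.

The result is asymptotic and concerns the busiest agent on a worst-case graph. The constant $C$ is very large, and the hard graphs have vertices of high degree. The lower bound does not cover deadlines beyond the stated ranges, or the idealized model with both zero delay and arbitrary real access times. It remains to determine the exact trade-off for longer deadlines, and to identify the directed graphs on which the savings of the undirected case survive.

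## References

[1] C. Nowzari, E. Garcia and J. Cortés. Event-triggered communication and control of networked systems for multi-agent consensus. *Automatica*, 2019.

[2] C. Nowzari and G. J. Pappas. Multi-agent coordination with asynchronous cloud access. *American Control Conference*, 2016.

[3] S. L. Bowman, C. Nowzari and G. J. Pappas. Coordination of multi-agent systems via asynchronous cloud communication. arXiv:1701.03508.

[4] A. Adaldo, D. Liuzza, D. V. Dimarogonas and K. H. Johansson. Multi-agent trajectory tracking with self-triggered cloud access. *IEEE Conference on Decision and Control*, 2016.

[5] A. Adaldo, D. Liuzza, D. V. Dimarogonas and K. H. Johansson. Cloud-supported formation control of second-order multi-agent systems. *IEEE Transactions on Control of Network Systems*, 2018.

[6] T. Namba and K. Takaba. Cloud-mediated self-triggered synchronization of a general linear multi-agent system over a directed graph. arXiv:2309.05195.

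[7] G. B. Mertzios, O. Michail and P. G. Spirakis. Temporal network optimization subject to connectivity constraints. arXiv:1502.04382.

[8] Y.-J. Chang, V. Dani, T. P. Hayes, Q. He, W. Li and S. Pettie. The energy complexity of broadcast. arXiv:1710.01800.

[9] L. Barenboim and T. Maimon. Deterministic logarithmic completeness in the distributed sleeping model. arXiv:2108.01963.

[10] V. Dani and T. P. Hayes. How to wake up your neighbors: safe and nearly optimal generic energy conservation in radio networks. arXiv:2205.12830.

[11] M. Ghaffari and A. Trygub. A near-optimal low-energy deterministic distributed SSSP with ramifications on congestion and APSP. arXiv:2409.15470.

[12] F. Dufoulon, G. Pandurangan and P. Robinson. Tight energy lower bounds for distributed graph algorithms. arXiv:2608.18992.

[13] S. Assadi, M. Farach-Colton and W. Kuszmaul. Tight bounds for monotone minimal perfect hashing. *SODA*, 2023.

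[14] F. A. Behrend. On sets of integers which contain no three terms in arithmetical progression. *Proceedings of the National Academy of Sciences*, 1946.

[15] W. Hesse. Directed graphs requiring large numbers of shortcuts. *SODA*, 2003.

[16] G. L. Miller, R. Peng and S. C. Xu. Parallel graph decompositions using random shifts. *SPAA*, 2013.
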